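# Sharp event-complexity exponents for moving KKT-path tracking in time-varying conic optimization: the cost of a moving constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work determines, up to subpolynomial factors, the worst-case number of updates needed to track a time-varying convex quadratic cone program with objective and equality errors at most $\varepsilon$. The data are normalized and have Lipschitz first derivatives, and a uniformly bounded Karush–Kuhn–Tucker (KKT) point exists at each time. Nondegeneracy, strict complementarity, uniqueness, and error bounds are not assumed. If the objective has curvature at least $m\ge0$ and the constraint matrix has speed at most $L$, the governing quantity is
$$\mathcal N=\varepsilon^{-1/2}\bigl(1+L/\sqrt{m+\varepsilon}\bigr).$$
On a unit horizon, $O(\mathcal N)$ linear pieces suffice in every dimension. After one frozen-time solve, an event-triggered residual-cancellation law needs $O(\sqrt\nu\,\mathcal N)$ Jacobian factorizations, where $\nu$ is the barrier parameter of the cone. Conversely, for every $\gamma>0$ and small $\varepsilon$, some problem of dimension $O_\gamma(\log^2(1/\varepsilon))$ with data affine in time requires $\varepsilon^\gamma\mathcal N/(d+1)$ polynomial or rational pieces of degree $d$. Without curvature, a moving constraint matrix thus raises the exponent from $1/2$ to $1$. Under the strong exponential time hypothesis, no algorithm with polynomial dependence on the input size improves these two exponents for approximating the least optimal value of a linear program over the horizon.

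**Keywords:** time-varying conic optimization; moving KKT path; residual cancellation; event-triggered computation; parametric constraint matrix; complexity lower bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C31, 90C51, 90C60

## 1. Introduction

A robotic hand must redistribute its contact forces whenever the load or the contact geometry changes. With exact Coulomb friction, this task is a time-varying second-order cone (SOC) program [13]. A changing load moves the right-hand side of the wrench balance, whereas rolling or sliding contacts move its matrix. An online solver factorizes a linear system at selected instants and extrapolates between them, so the basic design question is how many such instants a given accuracy requires.

Wu et al. [23] track the moving Karush–Kuhn–Tucker (KKT) path of such a program by residual cancellation and coordinate replicated solvers through event-triggered corrections. Their guarantees are local. They assume a constant constraint matrix, strong convexity, a uniformly bounded inverse Jacobian, and a uniform error bound, and the benefit of event timing is observed only numerically. Their work suggests three questions. What does tracking cost without these assumptions? Can higher-order discretization reduce the cost? When does event timing provably help?

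Prediction–correction methods give accurate tracking along regular paths [21]. The Euler–Newton method of Dontchev et al. [5] assumes strong regularity, and the semidefinite tracker of Bellon et al. [1] assumes nondegeneracy and strict complementarity throughout the horizon. Fazlyab et al. developed a continuous-time barrier tracker [7] and a self-triggered method for unconstrained strongly convex problems [6]. Harish [11] recently bounded the cost of an SOC warm start when the data increment is below a problem-dependent threshold, which may shrink with the tolerance. These results do not determine the number of updates through degenerate points.

A related literature studies approximate solution paths. Exact parametric linear programs can have exponentially many breakpoints [16]. In contrast, $O(\varepsilon^{-1/2})$ pieces suffice for the Lasso [14] and for concavely parameterized problems, where this order is sharp [10]. Those bounds concern a fixed feasible set and count solved subproblems rather than linear systems. The complexity of linear programs with parametric constraint matrices is studied in [4], and the NP-hardness of related rank-one nonconvex problems is classical [15, 19]. The subject here is the exact exponent of $1/\varepsilon$.

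This paper answers the three questions for normalized data with Lipschitz derivatives and uniformly bounded KKT points. The main contributions are:

- **(i)** A sampled residual-cancellation law maintains accuracy $\varepsilon$ at all times with $O(\sqrt\nu\,\mathcal N)$ factorizations per unit time after initialization. Moreover, $O(\mathcal N)$ linear pieces always suffice (Theorems 4.1 and 4.2).
- **(ii)** For all $m,L\in[0,1]$, the quantity $\mathcal N$ is optimal up to a factor $\varepsilon^{\gamma}$ among piecewise rational outputs of bounded degree. This holds already in polylogarithmic dimension with affine data (Theorem 5.1).
- **(iii)** With a constant matrix, event timing saves a quadratic factor over every prescribed schedule with polynomial extrapolation of bounded degree. For linear programs with a moving matrix, no bounded-degree method improves on periodic sample-and-hold by a power of $\varepsilon$ in the worst case (Theorem 5.2 and Proposition 5.1).
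- **(iv)** Under the strong exponential time hypothesis, the exponents $1/2$ and $1$ persist for arbitrary algorithms that approximate the least optimal value (Theorem 6.1).

The main new construction is a small linear system that is affine in time and forces every approximate solution to read off the digits of $t$.

## 2. Time-varying conic programs and tracking accuracy

This section specifies the problem class and the measures of accuracy and cost. Unmarked norms are Euclidean.

### 2.1. Problem class

Let $\mathcal K\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior. For $t\in[0,T]$, consider
$$\min_{x\in\mathcal K}\ \Phi(x,t)=\tfrac12x^\top Q(t)x+q(t)^\top x\quad\text{s.t.}\quad G(t)x+\omega(t)=0,\tag{$\mathcal P_t$}$$
where $Q=Q^\top$ and $G(t)\in\mathbb R^{\ell\times n}$. The optimal value is denoted by $\Phi^*(t)$. Put
$$z=\begin{bmatrix}x\\ \mu\end{bmatrix},\qquad M=\begin{bmatrix}Q&G^\top\\-G&0\end{bmatrix},\qquad c=\begin{bmatrix}q\\-\omega\end{bmatrix}.$$
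A KKT point $z^*$ satisfies
$$Mz^*+c=(\lambda^*,0),\qquad x^*\in\mathcal K,\quad\lambda^*\in\mathcal K^*,\quad\langle x^*,\lambda^*\rangle=0.\tag{2.1}$$

Fix $m,L\in[0,1]$.

**Assumption 2.1** (Data motion). On $[-1,T+1]$, the derivatives $\dot Q,\dot G,\dot c$ exist and are 1-Lipschitz, and
$$Q\succeq mI,\qquad\|\dot Q\|\le1,\qquad\|\dot c\|\le1,\qquad\|\dot G\|\le L.$$

**Assumption 2.2** (Bounded KKT points). For each $t\in[0,T]$, some KKT point satisfies $\|z^*\|\le1$.

The problems satisfying both assumptions form the class $\mathcal C(m,L)$. Other finite bounds reduce to these by rescaling the variables and data. The KKT points need not be unique or continuous in time. The model of [23] has $L=0$ and $m>0$.

### 2.2. Accuracy and cost

Let $0<\varepsilon\le1$. A point $x$ is *$\varepsilon$-accurate at time $t$* if
$$x\in\mathcal K,\qquad\|G(t)x+\omega(t)\|\le\varepsilon,\qquad\Phi(x,t)\le\Phi^*(t)+\varepsilon.$$
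Expanding the objective and using (2.1) gives
$$\Phi(x,t)-\Phi^*(t)=\tfrac12(x-x^*)^\top Q(x-x^*)+\langle\lambda^*,x\rangle-\langle\mu^*,Gx+\omega\rangle.\tag{2.2}$$
Hence every $\varepsilon$-accurate point satisfies
$$|\Phi(x,t)-\Phi^*(t)|\le\varepsilon,\qquad m\|x-x^*\|^2\le4\varepsilon.\tag{2.3}$$

A *degree-$d$ output with $N$ pieces* is a function on a partition of $[0,T]$ into $N$ intervals. On each interval it is a vector polynomial divided by a nonvanishing scalar polynomial, both of degree at most $d$. Jumps between pieces are allowed. This covers sample-and-hold as well as Taylor, multistep, and Padé extrapolation. Define
$$\mathcal N=\mathcal N(\varepsilon;m,L)=\frac1{\sqrt\varepsilon}\left(1+\frac{L}{\sqrt{m+\varepsilon}}\right).\tag{2.4}$$

## 3. Smoothed KKT residual and data-motion estimates

This section introduces a smooth residual and a local norm in which its Jacobian is automatically well conditioned.

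### 3.1. Residual and local norm

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, where $\nu\ge1$, and write $\|h\|_x^2=h^\top F''(x)h$. We use the following facts from [17, Chapter 2]. If $x\in\operatorname{int}\mathcal K$ and $\|h\|_x\le\varrho<1$, then $x+h\in\operatorname{int}\mathcal K$ and
$$F''(x+h)\succeq(1-\varrho)^2F''(x),\qquad\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le\frac{\varrho^2}{1-\varrho}.\tag{3.1}$$
In addition,
$$\langle F'(x),x\rangle=-\nu,\qquad\|x\|_x=\sqrt\nu,\qquad\|u\|_x\le-\langle F'(x),u\rangle\quad(u\in\mathcal K).\tag{3.2}$$
For a product of SOCs, $\nu$ is at most twice the number of cones.

For $0<\theta\le1$, set $\eta=\theta/\nu$ and
$$\mathcal R(z,t)=(M(t)+\theta I)z+c(t)+\eta\,(F'(x),0).\tag{3.3}$$
For SOCs, the relation $\lambda=-\eta F'(x)$ describes the zeros of the standard smoothed natural residual [9], a variant of which is used in [23].

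The Jacobian $\mathcal J=\partial_z\mathcal R$ has symmetric part
$$H=W(t)+\eta\operatorname{diag}(F''(x),0),\qquad W(t)=\operatorname{diag}(Q(t)+\theta I,\theta I).$$
Define
$$\|h\|_{z,t}^2=\eta^{-1}h^\top Hh,\qquad(\|f\|_{z,t}^*)^2=\eta^{-1}f^\top H^{-1}f.$$
Then $|\langle f,h\rangle|\le\eta\|f\|^*_{z,t}\|h\|_{z,t}$. Since $h^\top\mathcal Jh=\eta\|h\|_{z,t}^2$, the Jacobian is invertible and
$$\|\mathcal J^{-1}f\|_{z,t}\le\|f\|_{z,t}^*.\tag{3.4}$$

**Lemma 3.1** (Accuracy certificate). *Let the problem belong to $\mathcal C(m,L)$. If $x\in\operatorname{int}\mathcal K$ and $\|\mathcal R(z,t)\|_{z,t}^*\le1/20$, then $\|z\|\le2$ and $x$ is $4\theta$-accurate at time $t$.*

*Proof.* Put $\delta=1/20$, $S=(x-x^*)^\top Q(x-x^*)$, and $g=-\langle F'(x),x^*\rangle\ge0$. By (2.1) and (3.2),
$$\langle\mathcal R,z-z^*\rangle=S+\langle\lambda^*,x\rangle+\theta\langle z,z-z^*\rangle-\theta+\eta g.$$
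Also $\|x-x^*\|_x\le\sqrt\nu+g$ and $\eta\le\eta\sqrt\nu\le\theta$, so
$$\langle\mathcal R,z-z^*\rangle\le\delta\bigl(\sqrt{\theta S}+\theta\|z-z^*\|+\theta+\eta g\bigr).$$
Using $\delta\sqrt{\theta S}\le S/2+\delta^2\theta/2$ and $\|z^*\|\le1$, we obtain
$$\tfrac12S+\langle\lambda^*,x\rangle+\theta\bigl(\|z\|^2-\|z\|-\delta(\|z\|+1)\bigr)\le1.06\,\theta.$$
The first two terms are nonnegative. This forces $\|z\|\le2$, and then $S/2+\langle\lambda^*,x\rangle\le1.5\theta$.

The second block of $\mathcal R$ is $\theta\mu-(Gx+\omega)$ and has norm at most $\delta\theta$. Thus $\|Gx+\omega\|\le2.05\theta$, and (2.2) completes the proof. $\square$

### 3.2. Data motion and summation by parts

Set
$$\Gamma=1+L/\sqrt{m+\theta}.$$

**Lemma 3.2** (Relative data speed). *Under Assumption 2.1, for $t,t'\in[0,T]$,*
$$\pm\dot Q\preceq\frac{Q+\theta I}{\sqrt\theta},\qquad W(t')\preceq e^{|t-t'|/\sqrt\theta}\,W(t),\qquad\|W^{-1/2}\dot MW^{-1/2}\|\le\frac\Gamma{\sqrt\theta}.$$

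*Proof.* Taylor's formula gives $0\preceq Q(t\mp\sqrt\theta)\preceq Q(t)\mp\sqrt\theta\,\dot Q(t)+\theta I/2$, which proves the first bound. Gronwall's inequality gives the second. The block-diagonal part of $W^{-1/2}\dot MW^{-1/2}$ has norm at most $\theta^{-1/2}$, and its off-diagonal part has norm at most $L/\sqrt{\theta(m+\theta)}$. $\square$

The next lemma is a summation by parts in the spirit of the classical difference-quotient method. It identifies the term through which a moving constraint matrix acts.

**Lemma 3.3** (Accumulated work). *Suppose that Assumption 2.1 holds. Let $0=t_0<\dots<t_N\le T$ and $\|z_k\|\le2$, and write $\Delta z_k=z_{k+1}-z_k$. Let primes denote either the derivatives at $t_k$ or their averages over $[t_k,t_{k+1}]$. Then*
$$-\sum_{k<N}\langle\Delta z_k,M_k'z_k+c_k'\rangle\le12(1+T)+\sum_{k<N}\Bigl(\tfrac12\Delta x_k^\top Q_k'\Delta x_k+4L\|\Delta x_k\|\Bigr).\tag{3.5}$$

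*Proof.* Define $P_k(z)=\frac12x^\top Q_k'x-\mu^\top G_k'x+\langle c_k',z\rangle$. Direct expansion gives
$$-\langle\Delta z_k,M_k'z_k+c_k'\rangle=P_k(z_k)-P_k(z_{k+1})+\tfrac12\Delta x_k^\top Q_k'\Delta x_k-(\mu_k+\mu_{k+1})^\top G_k'\Delta x_k.$$
On $\|z\|\le2$, we have $|P_k|\le6$ and $|P_k-P_{k-1}|\le6(t_{k+1}-t_{k-1})$. The potential differences therefore sum to at most $12+12T$. The last term is at most $4L\|\Delta x_k\|$. $\square$

## 4. Event-triggered residual cancellation and upper bounds

This section samples the residual-cancellation field at state-dependent instants and bounds their number.

### 4.1. Sampled field and event rule

Fix
$$\theta=\frac\varepsilon4,\qquad\alpha=\frac1{20},\qquad\beta=\frac1{120},\qquad\varrho=\alpha+\beta,\qquad\tau_{\max}=\frac{\sqrt\eta}{50\,\Gamma}.$$
A subscript $k$ on $\mathcal R$, $\mathcal J$, $H$, or a norm indicates evaluation at $(z_k,t_k)$.

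Start at $t_0=0$ from any $z_0$ with $\|\mathcal R_0\|_0^*\le\beta$. One frozen-time solve provides such a point. Indeed, $\mathcal R$ vanishes when $x$ minimizes
$$\Phi+\tfrac\theta2\|x\|^2+\tfrac1{2\theta}\|Gx+\omega\|^2+\eta F(x)$$
and $\mu=(Gx+\omega)/\theta$.

At each event, factorize $\mathcal J_k$ and compute
$$v_k=-\mathcal J_k^{-1}\partial_t\mathcal R_k,\qquad\tau_k=\min\left\{\tau_{\max},\frac\alpha{\|v_k\|_k}\right\},\qquad t_{k+1}=t_k+\tau_k,\tag{4.1}$$
where $\alpha/0=+\infty$. Until the next event, hold the velocity
$$\dot z(t)=-\mathcal J_k^{-1}\bigl[\tau_k^{-1}\mathcal R_k+\partial_t\mathcal R_k\bigr],\qquad z_{k+1}=z(t_{k+1}).\tag{4.2}$$
The process stops at $T$. The field has the residual-cancellation form used in [7, 23], with gain $1/\tau_k$. It reads only the data and their first derivatives at event times. Counting Newton steps by length in a barrier metric is standard [18], and the task here is to bound that length without regularity.

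**Lemma 4.1** (Invariance). *For a problem in $\mathcal C(m,L)$, the trajectory is well defined, $\|\mathcal R_k\|_k^*\le\beta$ at every event, and $\|\mathcal R(z(t),t)\|^*_{z(t),t}\le1/20$ between events.*

*Proof.* Suppose that $\|\mathcal R_k\|_k^*\le\beta$, so that $\|z_k\|\le2$ by Lemma 3.1. Put $n_k=-\mathcal J_k^{-1}\mathcal R_k$ and $h=n_k+\tau_kv_k$. By (3.4), $\|h\|\le\|h\|_k\le\varrho$. For $t=t_k+s\tau_k$ with $s\in[0,1]$, we have $z(t)=z_k+sh$, and $x(t)\in\operatorname{int}\mathcal K$. Moreover,
$$\mathcal R(z(t),t)=(1-s)\mathcal R_k+E_1+s^2\tau_k\dot M(t_k)h+E_2.$$
Here $E_1$ is the linearization error of $\eta(F',0)$, and $E_2$ is the error from replacing $M,c$ by their first-order Taylor polynomials.

By (3.1), $\|E_1\|_k^*\le\varrho^2/(1-\varrho)$. Since $H_k\succeq W(t_k)$, Lemma 3.2 gives $\|\tau_k\dot M(t_k)h\|_k^*\le\varrho/50$. Finally, $\|E_2\|\le\tau_k^2(\|z(t)\|+\frac12)\le3\tau_k^2$, so $\|E_2\|_k^*\le3/2500$. These three bounds sum to less than $0.006$.

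By (3.1) and Lemma 3.2, $H(z(t),t)\succeq(1-\varrho)^2H_k$. Therefore
$$\|\mathcal R(z(t),t)\|_{z(t),t}^*\le\frac{(1-s)\beta+0.006}{1-\varrho}.$$
This is below $1/20$ for all $s$ and below $\beta$ for $s=1$. $\square$

### 4.2. Number of events

**Theorem 4.1** (Tracking without regularity). *For every problem in $\mathcal C(m,L)$, the output of (4.1)–(4.2) is $\varepsilon$-accurate at every $t\in[0,T]$. The number of events, each using one Jacobian factorization, is at most*
$$1300\sqrt\nu\,(1+T)\,\mathcal N(\varepsilon;m,L).$$

*Proof.* Accuracy follows from Lemmas 3.1 and 4.1. To count events, use $\mathcal J_k+\mathcal J_k^\top=2H_k$ to obtain
$$\langle n_k,\partial_t\mathcal R_k\rangle=-\langle n_k,\mathcal J_kv_k\rangle=-2\langle n_k,H_kv_k\rangle-\langle\mathcal R_k,v_k\rangle\le3\beta\eta\|v_k\|_k.$$
We also have $\eta\|v_k\|_k^2=-\langle v_k,\partial_t\mathcal R_k\rangle$, $\Delta z_k=n_k+\tau_kv_k$, and $3\beta=\alpha/2$. Hence
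$$\eta\Bigl(\tau_k\|v_k\|_k^2-\frac\alpha2\|v_k\|_k\Bigr)\le-\langle\Delta z_k,\dot M(t_k)z_k+\dot c(t_k)\rangle.\tag{4.3}$$

Consider any finite initial sequence of steps completed by time $T$. Let $N_1$ count those with $\tau_k<\tau_{\max}$, and let $N_2$ count the others. For the first kind, the bracket in (4.3) equals $\alpha^2/(2\tau_k)$, and the Cauchy–Schwarz inequality gives $\sum1/\tau_k\ge N_1^2/T$. For the second kind, the bracket is at least $-\alpha^2/(16\tau_{\max})$.

Since $\|\Delta z_k\|_k\le\varrho$, Lemma 3.2 yields
$$\tfrac12\Delta x_k^\top\dot Q(t_k)\Delta x_k+4L\|\Delta x_k\|\le\frac{\varrho^2\eta}{2\sqrt\theta}+4L\varrho\sqrt{\frac\eta{m+\theta}}\le\frac{\Gamma\sqrt\eta}4.$$
Summing (4.3) and applying Lemma 3.3 gives
$$\frac{\alpha^2N_1^2}{2T}\le\frac{12(1+T)}\eta+\frac{(N_1+N_2)\Gamma}{4\sqrt\eta}+\frac{\alpha^2N_2}{16\tau_{\max}}.$$
Put $X=(1+T)\Gamma/\sqrt\eta\ge1$. Then $N_2\le T/\tau_{\max}\le50X$, and
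$$N_1^2\le200XN_1+20000X^2.$$
Thus $N_1\le274X$. Events cannot accumulate, and with one final incomplete step there are at most $325X$ of them. The claim follows from $X\le4\sqrt\nu(1+T)\mathcal N$. $\square$

### 4.3. Dimension-free number of pieces

The factor $\sqrt\nu$ disappears when only the pieces of the output are counted. Below, $C$ denotes an absolute constant.

**Theorem 4.2** (Piecewise linear tracking). *Every problem in $\mathcal C(m,L)$ has a continuous piecewise linear output of norm at most one that is $\varepsilon$-accurate on $[0,T]$ and has at most $C(1+T)\mathcal N$ pieces.*

*Proof.* Let $z(t)$ and $\lambda(t)$ solve (2.1) with $M$ replaced by $M+\theta I$. Strong monotonicity makes this solution unique and continuous in $t$. Comparison with $z^*$ gives $\langle z,z-z^*\rangle\le0$, so $\|z(t)\|\le1$.

Given $t_k$, let $\Delta$ denote increments from $t_k$ to $t$. Subtracting the two KKT systems gives
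$$E_k(t):=\Delta z^\top W(t)\Delta z-\langle\Delta x,\Delta\lambda\rangle=-\langle\Delta z,\Delta M\,z_k+\Delta c\rangle.$$
Complementarity implies $-\langle\Delta x,\Delta\lambda\rangle\ge0$. Let $t_{k+1}$ be the first time at which $E_k(t)=\theta$, or $t-t_k=\sqrt\theta/\Gamma$, or $t=T$.

Among the first $N$ steps, let $N_1$ end for the first reason. Then $N-N_1\le1+T\Gamma/\sqrt\theta$. Sum $E_k(t_{k+1})/(t_{k+1}-t_k)$ and apply Lemma 3.3 with averaged derivatives. Together with Lemma 3.2 and $E_k\le\theta$, this gives
$$\theta N_1^2/T\le12(1+T)+4N\Gamma\sqrt\theta.$$
Consequently, $N\le C(1+T)\Gamma/\sqrt\theta$.

Let $\bar z,\bar\lambda$ be the linear interpolants, and let $s\in[0,1]$ be the relative position in a step of length $\tau$. With $\Delta$ now denoting the full increment,
$$\langle\bar x,\bar\lambda\rangle=-s(1-s)\langle\Delta x,\Delta\lambda\rangle\le\theta/4.$$
The residual $f=(M+\theta I)\bar z+c-(\bar\lambda,0)$ differs from $-s(1-s)\Delta M\Delta z$ by at most $\tau^2\le\theta$. Lemma 3.2 therefore gives $\|W(t)^{-1/2}f\|\le C\sqrt\theta$. In particular, $\|G\bar x+\omega\|\le C\theta$.

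Put $S=(\bar x-x^*)^\top Q(\bar x-x^*)$. Pairing $f$ with $\bar z-z^*$ and using Young's inequality gives
$$S+\langle\lambda^*,\bar x\rangle\le\theta/2+\langle f,\bar z-z^*\rangle\le C\theta+S/2.$$
By (2.2), $\bar x$ is $C\theta$-accurate. Take $\theta=\varepsilon/C$. $\square$

## 5. Matching lower bounds

This section constructs small problems on which every accurate output oscillates. A problem *forces $N$ alternations* if there are an affine function $\psi$ and times $s_0<\dots<s_N$ such that $(-1)^i\psi(x)>0$ whenever $x$ is $\varepsilon$-accurate at $s_i$. One piece of an accurate degree-$d$ output contains at most $d+1$ of these times. Such an output therefore needs more than $N/(d+1)$ pieces.

From now on, $T=1$.

### 5.1. A digit selector with a moving matrix

Fix an even integer $D\ge2$ and an integer $k\ge1$, and put $B=2D$. Digits $a,b$ range over $\{0,\dots,D-1\}$, and levels $l,j$ range over $\{1,\dots,k\}$. Let $\pi\ge0$ consist of variables $p_l(a)$ and $p_{lj}(a,b)$ for $j\ne l$. Let $A(t)\pi-b_0$ be the vector with entries
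$$\sum_ap_l(a)-1,\qquad\rho'_{lj}(a)=\sum_bp_{lj}(a,b)-p_l(a),\qquad\rho''_{lj}(b)=\sum_ap_{lj}(a,b)-p_j(b),$$
$$\rho_l(a)=(t-aB^{-l})\,p_l(a)-\sum_{j\ne l}B^{-j}\sum_bb\,p_{lj}(a,b).\tag{5.1}$$
Only the rows (5.1) depend on time, and $\|\dot A\|=1$. They arise by multiplying the equation $t=\sum_ja_jB^{-j}$ by a digit indicator and linearizing, as in the technique of Sherali and Adams [20]. Define
$$f_t(\pi)=\|A(t)\pi-b_0\|_1.$$
The constant rows imply $\|\pi\|_1\le k^2(1+f_t(\pi))$.

For $t\in[0,1]$, define digits $\sigma_l=\sigma_l(t)$ recursively. Put $u_l=B^l(t-\sum_{j<l}\sigma_jB^{-j})$, and let $\sigma_l$ be a digit $a$ minimizing $|u_l-a-\frac14|$.

**Lemma 5.1** (Robust digit selection). *For all $t\in[0,1]$, $\pi\ge0$, and $l\le k$,*
$$e_l:=\sum_a|a-\sigma_l(t)|\,p_l(a)\le(10D)^lf_t(\pi).\tag{5.2}$$

*Proof.* Write (5.1) as
$$\rho_l(a)=B^{-l}(u_l-a)p_l(a)+U(a)-V(a),$$
where
$$U(a)=\sum_{j<l}B^{-j}\Bigl[\sum_b(\sigma_j-b)p_{lj}(a,b)-\sigma_j\rho'_{lj}(a)\Bigr],\qquad V(a)=\sum_{j>l}B^{-j}\sum_bb\,p_{lj}(a,b).$$
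Since $(D-1)\sum_{j>l}B^{-j}<B^{-l}/2$,
$$0\le V(a)\le\tfrac12B^{-l}p_l(a)+\sum_{j>l}|\rho'_{lj}(a)|.$$
It follows that
$$B^{-l}\operatorname{dist}\bigl(u_l,[a,a+\tfrac12]\bigr)\,p_l(a)\le|\rho_l(a)|+|U(a)|+\sum_{j>l}|\rho'_{lj}(a)|.\tag{5.3}$$
The choice of $\sigma_l$ gives $|u_l-a-\frac14|\ge|a-\sigma_l|/2$. Thus the distance in (5.3) is at least $|a-\sigma_l|/4$. The definition of $\rho''_{lj}$ and the bound $(D-1)B^{-j}\le1$ give
$$\sum_a|U(a)|\le\sum_{j<l}\bigl(B^{-j}e_j+\|\rho''_{lj}\|_1+\|\rho'_{lj}\|_1\bigr).$$
Sum (5.3) over $a$. Each entry of $A(t)\pi-b_0$ occurs at most once, so
$$\tfrac14B^{-l}e_l\le f_t(\pi)+\sum_{j<l}B^{-j}e_j.$$
The quantities $S_l=f_t(\pi)+\sum_{j\le l}B^{-j}e_j$ therefore satisfy $S_l\le5S_{l-1}$. Hence $e_l\le(5B)^lf_t(\pi)$. $\square$

For a digit string $\sigma$, define the *test time* $t_\sigma=\sum_l\sigma_lB^{-l}$. At this time $u_l\in[\sigma_l,\sigma_l+\frac12)$, so the recursion returns $\sigma$. Let $\pi^\sigma$ have $p_l(\sigma_l)=p_{lj}(\sigma_l,\sigma_j)=1$ and all other entries zero. Then $f_{t_\sigma}(\pi^\sigma)=0$.

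The $D^k$ test times are ordered lexicographically. Since $D$ is even, the parity of $\sigma_k$ alternates along them. With $\varphi(\pi)=\sum_{a\text{ odd}}p_k(a)$, Lemma 5.1 gives
$$|\varphi(\pi)-(\sigma_k\bmod2)|\le e_k+f_{t_\sigma}(\pi)\le2(10D)^kf_{t_\sigma}(\pi).\tag{5.4}$$
The essential point is that the loss per level, a factor of 10, does not depend on $D$.

### 5.2. A folding chain with a constant matrix

The second component uses the folding idea of Ben-Tal and Nemirovski [2] and the sawtooth expansion of the square used by Yarotsky [24]. Consider
$$\xi_j\ge|\zeta_j|,\qquad\zeta_{j+1}=\xi_j-2^{-j},\qquad j=1,\dots,r.\tag{5.5}$$
Here $\zeta_{r+1}$ is only an abbreviation. Squaring the recursion and summing gives, for $j\le r+1$,
$$\zeta_j^2+\sum_{i<j}(2^{1-i}\xi_i-4^{-i})=\zeta_1^2+\sum_{i<j}(\xi_i^2-\zeta_i^2).\tag{5.6}$$

**Lemma 5.2** (Folding). *For fixed $\zeta_1$, the function*
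$$\Theta=\sum_{j=1}^r\Bigl[\tfrac12(\xi_j^2+\zeta_j^2)+(r-j)2^{1-j}\xi_j\Bigr]$$
*is minimized over (5.5) exactly when $\xi_j=|\zeta_j|$ for all $j$. If $\zeta_1\in[0,1]$, the minimum is at most $3r$. For $r\ge2$, the minimizing $\zeta_r$ alternates between $\pm2^{1-r}$ as $\zeta_1$ runs through the multiples of $2^{2-r}$ in $[0,1]$.*

*Proof.* Summing (5.6) over $j\le r$ gives
$$\Theta=r\zeta_1^2+\sum_j(r-j)4^{-j}+\sum_j(r-j+\tfrac12)(\xi_j^2-\zeta_j^2).$$
This proves the first assertion. The others follow by induction from $\zeta_{j+1}=|\zeta_j|-2^{-j}$, which gives $|\zeta_j|\le2^{1-j}$. $\square$

### 5.3. Normalization

Let $R\ge2$. Call a problem *$R$-moderate* if its data are affine in time, $Q=m'I$ is constant with $m'\in[0,1]$, $\|\dot G\|\le L$, and the following hold for every $t\in[0,1]$:

- $\|G\|,\|c\|,\|\dot c\|\le R$, and some minimizer has norm at most $R$;
- every $y\in\mathbb R^\ell$ equals $Gu$ for some $u\in\mathcal K$ with $\|u\|\le R\|y\|$.

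In grasping terminology, the second condition is force closure with a quantitative margin [8]. It implies full row rank and Slater's condition.

**Lemma 5.3** (Rescaling). *The substitution $x=3R^3\tilde x$, with a rescaling of the objective and constraints, turns an $R$-moderate problem into a member of $\mathcal C(m',L)$ with $\|Q\|,\|G\|,\|c\|\le1$ on $[0,1]$. Let $\tilde x$ be $\varepsilon$-accurate for the new problem.*

1. *If $m'>0$, then $\|x-x^*\|\le6R^3\sqrt{\varepsilon/m'}$.*
2. *If $m'=0$, then $x$ is within $3R^5\varepsilon$ of a feasible point with objective error at most $12R^6\varepsilon$.*

*Proof.* Multipliers exist by Slater's condition. Choose $u\in\mathcal K$ with $Gu=-\mu^*$ and $\|u\|\le R\|\mu^*\|$. Then
$$\|\mu^*\|^2=\langle Qx^*+q-\lambda^*,u\rangle\le2R^2\|\mu^*\|.$$
Put $R_1=3R^3$ and use the data $(Q,\,q/R_1,\,G/R,\,\omega/(RR_1))$. The new KKT point $(x^*,R\mu^*)/R_1$ has norm at most one. Assertion 1 follows from (2.3).

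For assertion 2, the point $x$ has equality error at most $3R^4\varepsilon$ and objective error at most $9R^6\varepsilon$. Adding an element of $\mathcal K$ of norm at most $3R^5\varepsilon$ restores feasibility and changes the objective by at most $3R^6\varepsilon$. $\square$

### 5.4. Complete lower bound

**Theorem 5.1** (Forced oscillation). *For every $\gamma>0$, there exist $C_\gamma,\varepsilon_\gamma>0$ with the following property. For all $\varepsilon\le\varepsilon_\gamma$ and $m,L\in[0,1]$, some problem in $\mathcal C(m,L)$ forces at least*
$$\varepsilon^\gamma\,\mathcal N(\varepsilon;m,L)$$
*alternations. It has $n+\ell\le C_\gamma\log^2(1/\varepsilon)$, its data are affine in time, and $Q$ is a constant multiple of $I$. Its cone is a product of SOCs of dimensions one and two, and it satisfies Slater's condition with full row rank.*

*Proof.* We take $\gamma<1/4$ and prove the bound with exponent $4\gamma$, which suffices. Fix an even $D$ with $D^\gamma\ge10$. Throughout, $\varepsilon$ is small in terms of $\gamma$, and $c_\gamma$ denotes a positive constant. Given $m'\in[\varepsilon^{1-2\gamma},1]$, let $r$ be the largest integer with
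$$2^r\le\varepsilon^{\gamma/2}\sqrt{m'/\varepsilon}.$$
Then $4\le r\le\log_2(1/\varepsilon)$.

Both problems below are $R$-moderate, with $R$ bounded by a polynomial in $\log(1/\varepsilon)$ that depends only on $\gamma$. After rescaling, Lemma 5.3 shows that every accurate point satisfies
$$\|x-x^*\|\le6R^3\varepsilon^{\gamma/2}2^{-r}<2^{-r}.\tag{5.7}$$
Its coordinate $\zeta_r$ therefore has the sign of $\zeta_r^*$ whenever $|\zeta_r^*|=2^{1-r}$.

*Step 1: constant matrix.* Take $m'=1$ and minimize $\Theta$ subject to (5.5) and $\zeta_1=t$. The minimizer is bounded by Lemma 5.2. Any right-hand side $y$ is attained by solving for $\zeta_j$ successively and setting $\xi_j=|\zeta_j|\le\|y\|_1$. Thus the problem is moderate. By Lemma 5.2 and (5.7), it forces
$$2^{r-2}\ge c_\gamma\varepsilon^{\gamma/2}\varepsilon^{-1/2}\tag{5.8}$$
alternations.

*Step 2: moving matrix.* Take $m'=\max\{m,\varepsilon^{1-2\gamma}\}$, so that $m'\le\varepsilon^{-2\gamma}(m+\varepsilon)$. Suppose that $L/m'\ge\varepsilon^{-2\gamma}$. Let $k\ge1$ be the largest integer with
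$$(10D)^k\le\varepsilon^\gamma L/m'.$$
Minimize
$$\mathbf 1^\top(y^++y^-)+\frac{m'}2\bigl(\|\pi\|^2+\|y^+\|^2+\|y^-\|^2\bigr)+m'\Theta\tag{5.9}$$
subject to (5.5) and
$$L\bigl(A(t)\pi-b_0\bigr)=y^+-y^-,\qquad\pi,y^\pm\ge0,\qquad\zeta_1=\varphi(\pi).$$
This problem has $Q=m'I$, $\|\dot G\|=L$, and dimension $O(k^2D^2+r)$. On the feasible set, its objective is at least $Lf_t(\pi)$. At the optimum, the folding variables are those of Lemma 5.2.

Comparison with $\pi=0$, using $m'\le L$, bounds the optimal value by $L(2k+3r)$. This bounds $f_t(\pi^*)$, and hence all optimal variables, polynomially in $k$ and $r$. Any right-hand side is attained with $\pi=0$ by using $y^\pm$ and the recursion of Step 1. Thus the problem is moderate. Its minimizer is unique and its KKT points are bounded, so passing to the limit in (2.1) shows that $x^*(t)$ is continuous.

At a test time, comparison with $\pi^\sigma$ gives $Lf_{t_\sigma}(\pi^*)\le m'(k^2+3r)$. By (5.4),
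$$|\zeta_1^*(t_\sigma)-(\sigma_k\bmod2)|\le2(k^2+3r)\varepsilon^\gamma\le\tfrac14.$$
Between consecutive test times, $\zeta_1^*$ therefore crosses all of $[\frac14,\frac34]$. By Lemma 5.2 and (5.7), each crossing forces $2^{r-3}$ alternations. Since $10^k\le D^{\gamma k}\le\varepsilon^{-\gamma}$, the total is at least
$$(D^k-1)2^{r-3}\ge c_\gamma\varepsilon^{5\gamma/2}\frac L{\sqrt{m'\varepsilon}}\ge c_\gamma\varepsilon^{7\gamma/2}\frac L{\sqrt{(m+\varepsilon)\varepsilon}}.\tag{5.10}$$

*Step 3: conclusion.* If $L/m'<\varepsilon^{-2\gamma}$, then $L/\sqrt{m+\varepsilon}\le\varepsilon^{-3\gamma}$, and we use (5.8). Otherwise, we use the larger of (5.8) and (5.10). In both cases the count is at least $c_\gamma\varepsilon^{7\gamma/2}\mathcal N\ge\varepsilon^{4\gamma}\mathcal N$. $\square$

Theorems 4.2 and 5.1 combine as follows.

**Corollary 5.1** (Worst-case tracking complexity). *For $d\ge1$, let $N_d$ be the least number such that every problem in $\mathcal C(m,L)$ on $[0,1]$ has an $\varepsilon$-accurate degree-$d$ output with at most $N_d$ pieces. For every $\gamma>0$ and $\varepsilon\le\varepsilon_\gamma$,*
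$$\frac{\varepsilon^\gamma}{d+1}\,\mathcal N(\varepsilon;m,L)\le N_d\le C\,\mathcal N(\varepsilon;m,L).$$

### 5.5. Linear programs and the value of event timing

For linear programs, the forced oscillations have large amplitude.

**Theorem 5.2** (Unavoidable chattering). *For every $\gamma>0$ and all sufficiently small $\varepsilon$, some linear program in $\mathcal C(0,1)$, with affine data and dimension $O_\gamma(\log^2(1/\varepsilon))$, forces at least $\varepsilon^{-1+\gamma}$ alternations. Every function that is $\varepsilon$-accurate for it on $[0,1]$ has total variation at least $\varepsilon^{-1+\gamma}$.*

*Proof.* Take $\gamma<1/4$ and $D$ as before, and let $k$ be maximal with $(10D)^k\le\varepsilon^{\gamma-1}$. Consider
$$\min\ \mathbf 1^\top(y^++y^-)\quad\text{s.t.}\quad A(t)\pi-b_0=y^+-y^-,\qquad\pi,y^\pm\ge0.\tag{5.11}$$
As in Step 2, this problem is $R$-moderate with polylogarithmic $R$. Its value at each test time is zero. By Lemma 5.3 and (5.4), every accurate point at $t_\sigma$ has $|\varphi(\pi)-(\sigma_k\bmod2)|\le1/4$.

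There are $D^k-1\ge c_\gamma\varepsilon^{2\gamma-1}$ alternations. Each moves the rescaled point by at least $1/(6R^3\sqrt D)$. Both assertions follow with $3\gamma$ in place of $\gamma$. $\square$

**Proposition 5.1** (Prescribed schedules). *Periodic exact solves with period $\varepsilon/C$ and constant hold are $\varepsilon$-accurate on $\mathcal C(0,1)$. Conversely, suppose that a partition of $[0,1]$, fixed in advance, supports an $\varepsilon$-accurate piecewise polynomial output of degree $d$ for every problem in $\mathcal C(1,0)$. Then it has at least $1/(C(d+1)\varepsilon)$ intervals.*

*Proof.* On bounded sets, the Lagrangian $\mathcal L=\Phi+\mu^\top(Gx+\omega)$ is Lipschitz in time. Thus
$$\Phi^*(t)=\mathcal L(x^*(t),\mu^*(t'),t)\ge\mathcal L(x^*(t),\mu^*(t'),t')-C|t-t'|\ge\Phi^*(t')-C|t-t'|.$$
It follows that $x^*(t')$ is $C|t-t'|$-accurate at $t$.

For the converse, let $t_*$ be the midpoint of a longest of the $N$ intervals. Minimize $\frac12(\xi^2+\zeta^2)+\frac14\xi$ subject to $\xi\ge|\zeta|$ and $\zeta=(t-t_*)/4$. Here $\|x^*\|^2\le1/8$ and $|\mu^*|\le3/4$, so the problem lies in $\mathcal C(1,0)$. Accuracy implies
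$$-\varepsilon\le\xi-|t-t_*|/4\le6\varepsilon.$$
Bernstein [3] proved that every polynomial of degree $d$ differs from $|s|$ somewhere on $[-1,1]$ by at least $1/(C(d+1))$. Rescaling to an interval of length at least $1/N$ proves the claim. $\square$

**Remark 5.1.** The lower bounds allow the solver to know the entire future of the data, so they are not caused by prediction error. They also hold for products of three-dimensional Coulomb cones. It suffices to enlarge each cone by coordinates that occur only in the term $m'\|x\|^2/2$.

## 6. Lower bounds for arbitrary algorithms

This section removes the restriction on the form of the output. Consider the scalar task of approximating
$$\Phi_{\min}=\min_{t\in[0,1]}\Phi^*(t)$$
for a linear program with affine data. By (2.3), minimizing $\Phi(x(t),t)$ on each piece of the output in Theorem 4.1 gives $\Phi_{\min}$ within $\varepsilon$. After initialization, this takes $\operatorname{poly}(n+\ell)\,\varepsilon^{-1/2}$ real arithmetic operations when $G$ is constant, and $\operatorname{poly}(n+\ell)\,\varepsilon^{-1}$ in general. The first rate agrees with that of Vavasis [22] for quadratic programs with one negative eigenvalue.

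The *strong exponential time hypothesis* (SETH) [12] states that, for every $\delta>0$, there is a clause width $w$ such that satisfiability of $w$-CNF formulas in $r$ variables cannot be decided in time $O(2^{(1-\delta)r})$.

**Theorem 6.1** (Computational optimality of the exponents). *Assume SETH and let $\gamma\in(0,1/2)$. For linear programs with rational affine data of encoding length $S$, no deterministic algorithm approximates $\Phi_{\min}$ within $\varepsilon$*

1. *in time $\operatorname{poly}(S)\,\varepsilon^{-1+\gamma}$ on $\mathcal C(0,1)$, or*
2. *in time $\operatorname{poly}(S)\,\varepsilon^{-1/2+\gamma}$ on $\mathcal C(0,0)$.*

*Proof.* Fix $w$ and a $w$-CNF formula in $r$ variables. We may assume that it has polynomially many clauses. Each absolute value or positive part below is represented by its own equality row and two nonnegative slack variables of opposite signs.

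*Moving matrix.* Let $D$ be a power of two with $D^\gamma\ge10$. Encode assignments by $k=\lceil r/\log_2D\rceil$ digits. For a literal whose variable belongs to digit $l$, define its value as the sum of $p_l(a)$ over the digits $a$ that make it true. Minimize, over $\pi\ge0$,
$$f_t(\pi)+\sum_{\text{clauses}}\bigl(1-\text{sum of the literal values}\bigr)_+.$$
If $\sigma$ encodes a satisfying assignment, the value at $(t_\sigma,\pi^\sigma)$ is zero.

If the formula is unsatisfiable, then for each $t$ the string $\sigma(t)$ falsifies some clause. By Lemma 5.1, every literal of that clause has value at most $(10D)^kf_t(\pi)$. Hence
$$\Phi_{\min}\ge(10D)^{-k}/w.$$
As for (5.11), the program is $R$-moderate for an integer $R=\operatorname{poly}(r)$. After rescaling, a tolerance with $\varepsilon^{-1}\le\operatorname{poly}(r)2^{(1+\gamma)r}$ separates the two cases. The proposed algorithm would decide satisfiability in time $\operatorname{poly}(r)2^{(1-\gamma^2)r}$ for every $w$, contradicting SETH.

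*Constant matrix.* Use (5.5) with $\zeta_1=2t-1$. Give the two literals of variable $j$ the values $\xi_j+\zeta_j$ and $\xi_j-\zeta_j$. Taking these as variables makes the cone an orthant. Minimize
$$g=\sum_{j=1}^r(2^{1-j}\xi_j-4^{-j})-(2t-1)\zeta_1+2|\zeta_{r+1}|+P,$$
where
$$P=\sum_{\text{clauses}}\bigl(2^{-r}-\text{sum of the literal values}\bigr)_+.$$
Up to a known additive constant, this is a linear program with a constant matrix. By (5.6),
$$g=\sum_j(\xi_j^2-\zeta_j^2)+2|\zeta_{r+1}|-\zeta_{r+1}^2+P.\tag{6.1}$$

Given a satisfying assignment, put $\zeta_{r+1}=0$. Working backward, put $\xi_j=\zeta_{j+1}+2^{-j}$ and $\zeta_j=\pm\xi_j$ according to the assignment. Induction gives $2^{-r}\le\xi_j\le2^{1-j}-2^{-r}$. This point is therefore feasible for some $t\in[0,1]$, and it has $g=0$.

Suppose that the formula is unsatisfiable and that a feasible point has $g\le1$. The definition of $g$ gives $|\zeta_{r+1}|\le2$. Then (6.1) implies $P\le g$ and $\xi_j-|\zeta_j|\le\sqrt g$. The signs of the $\zeta_j$ falsify some clause, so $g\ge2^{-r}-w\sqrt g$. Consequently,
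$$g\ge4^{-r}/(w+1)^2.$$

Comparison with the point $\xi_j=|\zeta_j|$ bounds $|\zeta_{r+1}|$ at an optimum by $\operatorname{poly}(r)$. The inequalities $\xi_j\le\xi_{j+1}+2^{-j}$ then bound the remaining variables. Right-hand sides are attained as in Step 1 of Theorem 5.1, using the slacks for the additional rows. The program is thus $\operatorname{poly}(r)$-moderate, and a tolerance with $\varepsilon^{-1}\le\operatorname{poly}(r)4^r$ separates the cases. The resulting time $\operatorname{poly}(r)2^{(1-2\gamma)r}$ contradicts SETH. $\square$

## 7. Conclusions

For normalized convex quadratic cone programs with Lipschitz data derivatives and bounded KKT points, the worst-case number of bounded-degree output pieces is $\varepsilon^{-1/2}(1+L/\sqrt{m+\varepsilon})$, up to subpolynomial factors. Sampled residual cancellation attains this count within a factor $O(\sqrt\nu)$ with one factorization per event, including through degenerate points. Moving costs, Hessians, and right-hand sides are all compatible with the square-root rate. Only a moving constraint matrix combined with weak curvature destroys it, and higher-order extrapolation cannot restore it.

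The results have several limitations. The upper bounds assume exact arithmetic and exact first derivatives, and they exclude the initial solve. The hard instances have polylogarithmically many variables and equality constraints, so they give no lower bound for one fixed three-finger grasp. Theorem 6.1 is conditional on SETH, whereas the bounds of Section 5 are unconditional. Communication delays and solver faults are not treated.

It remains open whether the factor $\varepsilon^\gamma$ can be replaced by an inverse power of $\log(1/\varepsilon)$ for linear programs of polylogarithmic size, and whether the factor $\sqrt\nu$ is necessary when factorizations are counted.
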